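# On the Sample Complexity of Power Law Ising Ferromagnets with Exponent Between 2 and 3

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $(\alpha,\beta)$-graph has $\lfloor e^\alpha/k^\beta\rfloor$ vertices of each degree $k$. We study exact recovery of a uniformly random such graph on $p$ vertices, with $2<\beta<3$, from samples of the zero-field Ising ferromagnet with a common, known coupling. We show that $\Omega(p^{6/\beta-2}\log p)$ samples are necessary at every temperature, and that this order is attained in polynomial time at suitable temperatures. When the degree of each vertex is known, we find the optimal leading constant. The best temperature then lies strictly inside the ordered phase, where the largest hub has magnetization $\sqrt{1-2/\beta}$.**

## I. Introduction

A Markov random field describes the conditional independences among $p$ variables by a graph, and graphical model selection asks for this graph given $n$ samples. For Ising models with bounded degrees and fixed couplings, $O(\log p)$ samples suffice. Many networks, however, are modelled by power-law degrees with exponent $2<\beta<3$. Their average degree is bounded, while their hubs have polynomial degree.

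Tandon and Ravikumar [1] asked how hard such graphs are to learn. They proved $\Omega(\log p)$ lower bounds, valid for arbitrary potentials, for uniform $(\alpha,\beta)$-graphs with $\beta>3$ and Chung-Lu graphs with $\beta>2$. The best guarantee they extracted from existing estimators for $(\alpha,\beta)$-graphs was $O(p^{2/\beta}\log p)$, and they suggested that better estimators were needed. Das et al. [2] gave exponent-dependent necessary conditions for the configuration model, and an estimator that is order-optimal under restrictions on the couplings and degrees.

Lower bounds that play weak couplings against strong ones go back to Santhanam and Wainwright [3], who treat worst-case graphs. They were extended in [4] to Erdős-Rényi graphs of average degree above $p^{3/4}$, with heterogeneous random graphs left for future work. Simulations of a correlation-based estimator [5] indicate that edges at hubs are the first to be lost as the temperature falls. We know of no earlier sharp threshold for power-law graphs.

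In this paper, we close the gap for the standard ferromagnet on uniform $(\alpha,\beta)$-graphs with $2<\beta<3$. At the most favourable temperature, the sample complexity is $\Theta(p^{6/\beta-2}\log p)$. For $\beta=2.4$ this is $\sqrt p\log p$, polynomially far from both $\log p$ and $p^{5/6}\log p$. In particular, no estimator can bring these models down to logarithmic sample size.

When the degrees are known, we determine the threshold up to a factor $1+o(1)$ whenever the coupling is a fixed multiple, other than one, of the critical coupling. It has three regimes, in which the hardest edges touch no hub, one hub and two hubs. We also show that, at high temperature, not knowing the degrees costs exactly a factor $(3+2\sqrt2)/2$.

## II. Preliminaries

For a graph $G$ on $V=[p]$ with adjacency matrix $A$, the zero-field ferromagnet with coupling (inverse temperature) $\theta>0$ is

$$P_G(X)\propto\exp\Big(\theta\sum_{ij\in G}X_iX_j\Big),\qquad X\in\{\pm1\}^p .$$

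The coupling may depend on $p$ and is known. A graph $G$ is drawn at random, and an estimator $\phi$ receives $n$ i.i.d. samples $\mathbf X$ from $P_G$. The error probability $P(\phi(\mathbf X)\ne G)$ averages over both steps. We write w.h.p. for "with probability tending to one".

### A. The Uniform Distributions

Fix $2<\beta<3$ throughout. An $(\alpha,\beta)$-sequence $D=(d_1,\dots,d_p)$ contains each $k\le\Delta=\lfloor e^{\alpha/\beta}\rfloor$ exactly $\lfloor e^\alpha/k^\beta\rfloor$ times. We let $\alpha\to\infty$ through values for which $M=\sum_i d_i$ is even. As in [1], $\mathcal G_{\mathcal U}(\alpha,\beta,D)$ is uniform on simple graphs with degree sequence $D$, and $\mathcal G_{\mathcal U}(\alpha,\beta)$ is uniform on simple graphs with any $(\alpha,\beta)$-sequence.

We have $p\asymp M\asymp\Delta^\beta$. The quantity that governs learning is

$$\nu=\frac1M\sum_i d_i^2\asymp\Delta^{3-\beta}\asymp p^{3/\beta-1}.$$

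Put $x_i=d_i/\Delta$ and $\pi_i=d_i^2/\sum_k d_k^2$. By Riemann sums, the measure with mass $\pi_i$ at each $x_i$ converges to the probability measure $\pi(dx)\propto x^2\lfloor x^{-\beta}\rfloor dx$ on $(0,1]$.

### B. Temperature and Magnetization

Suppose $\theta\nu\to\lambda<\infty$. Let $h=h(\lambda)$ be the largest solution of the mean-field equation

$$h=\lambda\Phi(h),\qquad \Phi(h)=\int\frac{\tanh(hx)}{x}\,\pi(dx).$$

The function $\Phi$ is odd, strictly concave and sublinear on $[0,\infty)$, and has $\Phi'(0)=1$. So $h=0$ for $\lambda\le1$. In the *ordered phase* $\lambda>1$, we have $h>0$ and $\lambda\Phi'(h)<1$. The critical value $\lambda=1$ is familiar from the physics of these graphs [6]. Define

$$m_i=\tanh(hx_i),\qquad \chi_i=1-m_i^2,$$

$$n^*=\frac{4\log p}{\theta^2}\,\Psi(h),\qquad \Psi(h)=\max\Big\{1,\ \frac2\beta\cosh^2h,\ \Big(\frac4\beta-1\Big)\cosh^4h\Big\}.$$

## III. Lower Bounds

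In all statements, $\epsilon\in(0,1)$ is fixed. Complete proofs follow the references.

### A. Known Degree Sequence

**Theorem 1.** *Let $2<\beta<3$, $G\sim\mathcal G_{\mathcal U}(\alpha,\beta,D)$ and $\theta\nu\to\lambda\in[0,\infty]$. Every estimator has $P(\phi(\mathbf X)\neq G)\to1$ in each of the following cases:*

*(a) $\lambda<\infty$ and $n\le(1-\epsilon)n^*$;*

*(b) $\lambda=\infty$ and $n=O(\nu^2\log p)$.*

*Proof Summary for Theorem 1:* A *switching* replaces edges $ab,cd$ by non-edges $ad,cb$, and so preserves $D$. Consider a class of $s$ edges whose endpoints have variances $\chi$ and $\chi'$. For the classes we use, some switching increases the likelihood when $n\theta^2\chi\chi'<4\log s$. There are about $p$, $p^{2/\beta}$ and $p^{4/\beta-1}$ edges with zero, one and two endpoints of degree near $\Delta$, which gives the three terms of $\Psi$. When $\lambda=\infty$, hubs almost always agree, and switchings among them are nearly invisible.

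The main work is to describe the correlations to precision $o(\theta)$. Let $W=\Delta^{-1}\sum_{i:x_i\ge1/2}X_i$. Put $Y=X$ if $\lambda<1$, and $Y=\operatorname{sgn}(W)X$ if $\lambda>1$, with $\operatorname{sgn}0=1$.

**Proposition 1.** *Let $2<\beta<3$, $G\sim\mathcal G_{\mathcal U}(\alpha,\beta,D)$ and $\theta\nu\to\lambda\in[0,\infty)\setminus\{1\}$. W.h.p. over $G$, uniformly over sets $I$ of at most four vertices and over $i\ne j$,*

$$E_G\prod_{k\in I}Y_k=\prod_{k\in I}m_k+o(1),\qquad \operatorname{Cov}_G(Y_i,Y_j)=\theta\chi_i\chi_jA_{ij}+o(\theta).$$

**Optimizing over the temperature.** Define $h_*$ and $\lambda_*>1$ by

$$\tanh h_*=\sqrt{1-2/\beta},\qquad \lambda_*=h_*/\Phi(h_*).$$

**Theorem 2.** *Let $2<\beta<3$ and $G\sim\mathcal G_{\mathcal U}(\alpha,\beta,D)$. The function $\Psi(h(\lambda))/\lambda^2$ is uniquely minimized at $\lambda_*$, with value $\lambda_*^{-2}$. For every sequence of couplings $\theta>0$ and every estimator, $P(\phi(\mathbf X)\ne G)\to1$ if*

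$$n\le(1-\epsilon)\frac{4\nu^2}{\lambda_*^2}\log p .$$

### B. Unknown Degree Sequence

The counting argument of [1] yields the same asymptotic bound for the two uniform distributions. In our setting their thresholds differ.

**Theorem 3.** *Let $2<\beta<3$ and $G\sim\mathcal G_{\mathcal U}(\alpha,\beta)$. The lower bounds of Theorems 1 and 2 still hold. If $\theta\nu\to\lambda<1$, every estimator has $P(\phi(\mathbf X)\ne G)\to1$ even for*

$$n\le(1-\epsilon)(2+\sqrt2)^2\,\theta^{-2}\log p .$$

## IV. Estimator Guarantees

Let $\hat C$ be the empirical covariance matrix of the samples of $Y$. The *matching estimator* returns a simple graph $G'$ with degree sequence $D$ that maximizes

$$\sum_{ij\in G'}\Big(\hat C_{ij}-\frac\theta2\chi_i\chi_j\Big).\tag{1}$$

This is a maximum-weight $b$-factor problem, solvable in polynomial time [7]. The *thresholding estimator* returns the pairs with $\hat C_{ij}>2\theta/(2+\sqrt2)$.

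**Theorem 4.** *Let $2<\beta<3$ and $\theta\nu\to\lambda<\infty$.*

*(a) If $G\sim\mathcal G_{\mathcal U}(\alpha,\beta,D)$, $\lambda\ne1$ and $n\ge(1+\epsilon)n^*$, the matching estimator returns $G$ w.h.p.*

*(b) If $G\sim\mathcal G_{\mathcal U}(\alpha,\beta)$, $\lambda<1$ and $n\ge(1+\epsilon)(2+\sqrt2)^2\theta^{-2}\log p$, the thresholding estimator returns $G$ w.h.p.*

*Proof Summary for Theorem 4:* A competing graph differs from $G$ by closed alternating trails. We cut these into pieces of bounded length, and use Proposition 1 to show that every piece lowers (1). Part (b) is a union bound.

The constant $4$ and the use of alternating trails are known for planted subgraphs with independent Gaussian weights [8], [9].

Taking $\lambda=\lambda_*$ shows that Theorem 2 is sharp. By comparison, the general guarantees of [10], [11] grow exponentially with $\theta\Delta$, which here has order $p^{1-2/\beta}$. Keeping $\theta\Delta$ bounded instead forces $n=\Omega(p^{2/\beta}\log p)$, by Theorem 1.

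## V. Conclusion

For zero-field ferromagnets on uniform $(\alpha,\beta)$-graphs with $2<\beta<3$, the best sample complexity over all temperatures has order $\nu^2\log p$. With known degrees, cooling past the critical point helps until edges at hubs become the bottleneck. The shift is small ($\lambda_*\approx1.01$ at $\beta=2.5$) but does not vanish as $p$ grows. At $\lambda=1$ and $\lambda=\infty$ we have proved lower bounds only. We have not treated couplings of mixed sign.

---

# Proofs

The symbol $\eta$ denotes a deterministic quantity of size $O(p^{-c})$ for some $c>0$. Both $\eta$ and $c$ may change between occurrences. The notation $\tilde O$ hides powers of $\log p$, and *negligible* means $p^{-\omega(1)}$.

We use three standard facts about ferromagnets [12], [13].

- **Griffiths.** In zero field, $E\prod_{i\in I}X_i$ is nonnegative and nondecreasing in the couplings.
- **FKG.** In arbitrary fields, any two spins are nonnegatively correlated.
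- **Random-cluster comparison.** In zero field, $P_G(X_a\ne X_c)$ is at most half the probability that $a$ and $c$ are disconnected when each edge is kept independently with probability $\tanh\theta$.

## A. The Random Graph

Put $q_{ij}=d_id_j/M=\nu x_i\pi_j/x_j$, so that $\max q_{ij}\asymp\nu/\Delta\le\eta$. Let $e(U,U')$ and $q(U,U')$ be the sums of $A_{ij}$ and $q_{ij}$ over $U\times U'$, and let $\operatorname{vol}U=\sum_{i\in U}d_i$. Write $S_y=\{i:x_i\ge y\}$. The *core* is $S=S_{1/\log p}$, and it satisfies

$$N:=|S|=\tilde O(\Delta),\qquad \operatorname{vol}S=\tilde O(\Delta^2),\qquad \sum_{u\in S}x_u^2\asymp\Delta,\qquad\sum_{i\notin S}\pi_i\to0 .$$

**Lemma 1.** *Let $\operatorname{vol}T=\tilde O(\Delta^2)$ and let $u,v\in T$ be distinct. Reveal all pairs within $T$ except $uv$, and let $d_u',d_v'$ be the degrees not yet used. The conditional odds of $uv\in G$ are $(1+O(\eta))d_u'd_v'/M$.*

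*Proof.* We use a three-edge exchange in the manner of [14]. In a graph without $uv$, choose neighbours $a$ of $u$ and $b$ of $v$ outside $T$. Choose an oriented edge $a'b'$ avoiding $T$ and the closed neighbourhoods of $a$ and $b$. Replace $ua,vb,a'b'$ by $uv,aa',bb'$. There are $d_u'd_v'(M-\tilde O(\Delta^2))$ ways to do this.

An inverse operation is determined by two oriented edges $aa',bb'$, so there are at most $M^2$. The choice is valid whenever these edges avoid $T$, $a\not\sim u$, $b\not\sim v$, and the edges neither meet nor are joined by an edge. This leaves at least $(M-\tilde O(\Delta^2))^2$ choices. Double counting finishes the proof. □

In particular, with $\bar q=(1+\eta)q$, a given graph $F$ on $\tilde O(1)$ vertices is contained in $G$ with probability at most $\prod_{e\in F}\bar q_e$. Also $P(ij\in G)=(1+O(\eta))q_{ij}$. By Chebyshev's inequality, for deterministic disjoint sets with $q(U,U')\to\infty$,

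$$e(U,U')=(1+o(1))\,q(U,U')\quad\text{w.h.p.}\tag{2}$$

**Lemma 2.** *W.h.p., for all $u\in S$, $y\ge1/\log p$ and $U,U'\subseteq S$,*

*(a) $e(u,S_y)=q(u,S_y)+O(\eta\nu)$;*

*(b) $e(U,U')=q(U,U')+O(\eta\nu\max\{|U|,|U'|\})$.*

*Proof.* Reveal the pairs of $S$ one at a time, and average Lemma 1 over the unrevealed pairs. Whatever the history, an unrevealed pair $uv$ is present with probability at most $\bar q_{uv}$. Hence w.h.p. all revealed degrees stay $\tilde O(\nu)$. The conditional expected number of unrevealed core edges at a vertex is also $\tilde O(\nu)$. Since $\tilde O(\nu)\le\eta d_u$, on such histories the probability is at least $(1-\eta)q_{uv}$.

Thus $G[S]$ can be coupled to lie, w.h.p., between two graphs with independent edges of probabilities $(1\pm\eta)q_{uv}$. In either graph, the count in (b) has mean and variance $\tilde O(\nu k)$, where $k=\max\{|U|,|U'|\}$. By Bernstein's inequality, a deviation of $\nu^{2/3}k$ has probability at most $\exp(-\nu^{1/4}k)$. There are at most $(p+1)^{2k}$ pairs of sets, so a union bound applies. The same tail bound with $k=1$ gives (a). □

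When $\theta\nu$ is bounded, summation by parts in (a) gives

$$\theta\sum_{v\in S}A_{uv}F(x_v)=\theta\nu\,x_u\sum_{v\in S}\pi_v\frac{F(x_v)}{x_v}+O(\eta),\qquad u\in S,\tag{3}$$

uniformly over functions $F$ whose supremum and total variation are $O(1)$.

Until the end of Section B, assume $\theta\nu\to\lambda\in[0,\infty)\setminus\{1\}$, so that $\theta\le\eta$. Put $R=\emptyset$ if $\lambda<1$, and $R=S$ if $\lambda>1$. A self-avoiding path $\gamma$ has *weight* $\theta^{|\gamma|}$. It is *admissible* if it has no interior vertex in $R$. Let $B_{ij}$ be the total weight of admissible paths in $G$ from $i$ to $j$ of length at least two, with $B_{ii}=0$. Set $K=\theta A+B$.

**Lemma 3.** *W.h.p., for all $i\ne j$, we have $B_{ij}\le\eta\theta$ and $\theta^2(A^2)_{ij}\le\eta\theta$. If $\lambda>1$, then also, for all $i$,*

$$\sum_{v\in S}B_{iv}x_v\le o(1)x_i+\eta,\qquad\sum_{v\in S}K_{iv}x_v\le O(x_i)+\eta .$$

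*In particular, $K_{ij}\le2\theta$, and $\sum_{v\in S}K_{iv}=O(\log p)$ when $\lambda>1$.*

*Proof.* Let $\ell=\lceil\log^2p\rceil$ and $\rho=(1+\eta)\theta\nu\sum_{k\notin R}\pi_k$. Then $\rho\to\lambda$ if $\lambda<1$, and $\rho\to0$ if $\lambda>1$. Summing over admissible paths of length $r$ from $a$ to $b$ in the complete graph gives

$$\sum_\gamma\prod_{e\in\gamma}\theta\bar q_e\le\theta\bar q_{ab}\,\rho^{r-1}.\tag{4}$$

*Long paths.* Let $\Omega$ be the total weight of oriented admissible paths in $G$ with length in $[\ell,2\ell)$. By (4) and Markov's inequality, $\Omega/\theta$ is negligible w.h.p. Every admissible path of length at least $\ell$ is a concatenation of such paths. Their total weight is therefore at most $\Omega/(1-\Omega)$, and we may discard them.

*Short paths.* Each remaining quantity has the form $Z=\sum_\gamma c(\gamma)\theta^{|\gamma|}1[\gamma\subseteq G]$, where $c(\gamma)$ is $1$ or the $x$-value of the last vertex. Expanding $Z^\ell$ and summing one path at a time gives $EZ^\ell\le z^\ell$, where

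$$z=\max_F\sum_\gamma c(\gamma)\,\theta^{|\gamma|}\prod_{e\in\gamma,\ e\not\subseteq F}\bar q_e .$$

Here $F$ ranges over vertex sets of size at most $\ell^2$ containing the prescribed endpoints. Thus $Z\le2z$ except with probability $2^{-\ell}$, and it remains to bound $z$.

Cut $\gamma$ at its visits to $F$. By (4), the pieces joining two given vertices of $F$ contribute at most $2\theta$. For $B_{ij}$ this gives

$$z\le O(\theta q_{ij})+\sum_{r\ge2}\ell^{2(r-1)}(2\theta)^r\le\eta\theta .$$

For $\theta^2(A^2)_{ij}$, we get directly $z\le2\theta^2\nu q_{ij}+\ell^2\theta^2\le\eta\theta$.

For $\sum_vB_{iv}x_v$, note that $\sum_v\theta\bar q_{iv}x_v=O(x_i)$. Paths that never return to $F$ therefore contribute $O(\rho x_i)$. For the other paths, the part up to the last visit contributes at most $\sum_{r\ge1}(2\theta\ell^2)^r\le\eta$, and the remainder contributes a factor $O(1)$. Allowing paths of length one adds $O(x_i)+\eta$. □

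## B. The Spins

Fix a graph satisfying Lemmas 2 and 3. If two spins have joint probabilities $p_{\pm\pm}$, their *effective coupling* is

$$J=\frac14\log\frac{p_{++}p_{--}}{p_{+-}p_{-+}}.$$

The next lemma is a form of the self-avoiding walk bounds of Fisher [15] and Weitz [16].

**Lemma 4.** *In a ferromagnet with coupling $\theta$ and arbitrary fields, $J_{ij}$ lies between $\theta A_{ij}$ and the total weight of self-avoiding paths from $i$ to $j$.*

*Proof.* The lower bound is FKG for the model without the edge $ij$. For the upper bound, use induction on the number of vertices. Changing $X_i$ from $-1$ to $1$ raises the field at each neighbour $k$ of $i$ by $2\theta$, and raises half the log-odds of $X_j$ by $2J_{ij}$. In the graph without $i$, the derivative of this half log-odds in the field at $k$ is

$$\tfrac12\big(E[X_k\mid X_j=1]-E[X_k\mid X_j=-1]\big).$$

This equals $1$ if $k=j$. Otherwise it is at most the effective coupling of $k$ and $j$ in that graph, since $\tanh$ is $1$-Lipschitz. Integrate and apply the induction hypothesis. □

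For a function $f$ of spins, let $\partial_vf$ be half its increment as $X_v$ goes from $-1$ to $1$, and put $\delta_vf=\max|\partial_vf|$. Let $\bar f(a)$ be its expectation for independent spins with means $a$.

Define $L_i$ by $\tanh L_i=E[X_i\mid X_{R\setminus\{i\}}]$. It is an odd function of $X_R$. Conditioning on spins deletes vertices and adds fields, so Lemma 4 gives

$$\theta A_{iv}\le\partial_vL_i\le K_{iv},\qquad v\in R.\tag{5}$$

Call a function of $X_S$ *smooth* if $\max_v\delta_vf\le\eta$ and $\sum_v\delta_vf=\tilde O(1)$. When $\lambda>1$, every $L_i$ is smooth. The next lemma is in the spirit of [17]. Its proof uses the forward-backward martingale decomposition of [18].

**Lemma 5.** *Let $\lambda>1$, and put $a_v=\tanh L_v(X_S)$ for $v\in S$. For each smooth $f$, we have $f(X_S)=\bar f(a)+O(\eta)$ outside a negligible event.*

*Proof.* Run the stationary random-scan heat-bath chain for the law of $X_S$, from $X^0=X_S$, for $T=\lceil N\log^2p\rceil$ steps. If $\mathcal P$ is its kernel, then

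$$(f+\mathcal Pf)(X^t)-(f+\mathcal Pf)(X^0)=\sum_{r<t}\big[f(X^{r+1})-\mathcal Pf(X^r)\big]-\sum_{r<t}\big[f(X^r)-\mathcal Pf(X^{r+1})\big].$$

The first sum is a martingale. By reversibility, the second is a martingale in reversed time. Both have increments $O(\eta)$ and total conditional variance $O(TN^{-1}\sum_v(\delta_vf)^2)\le\eta$. Also $|\mathcal Pf-f|\le\eta$. By Freedman's inequality and a union bound, outside a negligible event, $f$ and all the $L_v$ stay within $\eta$ of their initial values.

Condition on $X^0$ and on the sequence of updated sites, which covers $S$ outside a negligible event. Let $\omega_v$ be the uniform variable used in the last update of $v$. Put $\tilde X_v=1$ if $\omega_v\le(1+a_v)/2$, and $\tilde X_v=-1$ otherwise. These spins are independent with means $a$, so McDiarmid's inequality gives $f(\tilde X)=\bar f(a)+O(\eta)$.

If the fields stay within $\eta$ of their initial values, then $X_v^T\ne\tilde X_v$ requires $|\omega_v-(1+a_v)/2|\le\eta$. The latter events are independent, each with probability $O(\eta)$. Hoeffding's inequality with weights $\delta_vf$ gives $|f(X^T)-f(\tilde X)|\le\eta$. Both of these bounds fail with negligible probability. □

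**Lemma 6.** *Let $\lambda>1$. Outside a negligible event, $|W|\ge c$ and $L_i=\operatorname{sgn}(W)hx_i+o(1)$ for all $i\in V$.*

*Proof.* We have $\bar L_i(0)=0$. Lemma 5 and (5) therefore give, for all $i$,

$$\Big|L_i-\theta\sum_{v\in S}A_{iv}a_v\Big|\le\sum_{v\in S}B_{iv}|a_v|+\eta .\tag{6}$$

Let $H=\max_{u\in S}|L_u|/x_u$. For $i\in S$, Lemma 3 bounds the right side by $o(1)(1+H)x_i$. By (3), uniformly in $t\ge0$ and $u\in S$,

$$\theta\sum_{v\in S}A_{uv}\tanh(tx_v)=x_u\big[\lambda\Phi(t)+o(1)(1+t)\big].\tag{7}$$

The uniformity holds because $\tanh(tx)/(tx)$ is monotone in $x$ with values in $[0,1]$, and the distribution functions defined by the $\pi_v$ converge uniformly.

*Upper bound.* Equations (6) and (7) give $H\le\lambda\Phi(H)+o(1)(1+H)$. Hence $H\le h+o(1)$.

*Most vertices.* Let $H_0=\theta\nu\sum_{v\in S}\pi_va_v/x_v$. Lemma 2(b) bounds the cut norm of $A-q$ on $S$, so

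$$\sum_{u\in S}\Big|\theta\sum_{v\in S}A_{uv}a_v-x_uH_0\Big|\le\eta N.\tag{8}$$

Thus $L_u/x_u=H_0+o(1)$ for all but $\eta N$ core vertices. The exceptions have $\pi$-mass at most $\eta$. Substituting in the definition of $H_0$ gives $H_0=\lambda\Phi(H_0)+o(1)$. So $H_0$ is within $o(1)$ of $0$ or $\pm h$.

*Excluding zero.* Let $\mathcal E=\theta\sum_{uv\in G[S]}X_uX_v$, and let $E'$ refer to the model without the edges of $G[S]$. The multilinear expansion of $e^{\mathcal E}$ has nonnegative coefficients, so Griffiths' inequality gives

$$1/Ee^{-\mathcal E}=E'e^{\mathcal E}\ge E_{\rm unif}\,e^{\mathcal E}.$$

Apply the Gibbs variational principle with independent spins of means $tx_u$, for a small fixed $t>0$. By (3),

$$\log E_{\rm unif}\,e^{\mathcal E}\ge\Big(\frac{(\lambda-1)t^2}{2}-t^4-o(1)\Big)\sum_{u\in S}x_u^2\ge2c\Delta .$$

By Markov's inequality, $\mathcal E\ge c\Delta$ outside a negligible event. But $\mathcal E/\Delta$ is smooth, so Lemma 5, (8) and $|a_u|\le Hx_u$ give $\mathcal E\le O(|H_0|\Delta)+\eta\Delta$. Hence $|H_0|=h+o(1)$. By symmetry, assume $H_0>0$.

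*All vertices.* Fix $h'\in(0,h)$ and let $U=\{u\in S:L_u<h'x_u\}$. Then $|U|\le\eta N$, so Lemma 2(b) gives $e(U,U)\le\eta\nu|U|$. If $U$ is nonempty, some $u\in U$ has at most $\eta\nu$ neighbours in $U$. For this vertex, (6) and (7) give

$$L_u/x_u\ge\lambda\Phi(h')-o(1)>h',$$

a contradiction. Thus $L_u/x_u=h+o(1)$ throughout $S$.

For $i\notin S$, both $hx_i$ and $|L_i|\le H\sum_vK_{iv}x_v+\eta$ are $o(1)$. Finally, Lemma 5 applied to $W$ gives $W\ge c$. □

**Proof of Proposition 1.** *Moments.* Condition on $X_{R\setminus I}$. By Lemma 4, the mean of $X_i$ given also $X_{I\setminus\{i\}}$ varies by only $O(\theta)$ with those spins. So the conditional law of $X_I$ is within $O(\theta)$ of the product law with means $\tanh L_i$.

If $\lambda<1$, these means vanish. Moreover, $\operatorname{Cov}(X_i,X_j)=\tanh J_{ij}=\theta A_{ij}+O(\eta\theta)$, and we are done.

Let $\lambda>1$. Let $W_I$ be $W$ without the terms from $I$, and put $Q=P_G(\,\cdot\mid W_I>0)$. By Lemma 6 and symmetry, the law of $Y$ is within negligible total variation of $Q$. Given $X_{S\setminus I}$, the laws $Q$ and $P_G$ agree. The moment formula now follows from Lemma 6.

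*Conditional covariance.* Take $I=\{i,j\}$. Given $X_{S\setminus I}$, the effective coupling is $J=\theta A_{ij}+O(\eta\theta)$. Outside a negligible event, the conditional covariance is therefore

$$4p_{+-}p_{-+}(e^{4J}-1)=\theta\chi_i\chi_jA_{ij}+o(\theta).$$

It remains to show that $\operatorname{Cov}_Q(f,g)=o(\theta)$, where $f=E[X_i\mid X_{S\setminus I}]$ and $g=E[X_j\mid X_{S\setminus I}]$. Paths in Lemma 4 may now pass through the other vertex of $I$, so

$$\delta_vf\le K_{iv}+2\theta K_{jv},\qquad\delta_vg\le K_{jv}+2\theta K_{iv}.\tag{9}$$

Both $\delta_v f$ and $\delta_v g$ vanish for $v\in I$.

*A contracting chain.* We adapt Föllmer's covariance estimate [19] to a single phase. Choose $\kappa>0$ with $\lambda\Phi'(h)+\lambda\kappa<1$. Let $\tau_u:\mathbb R\to[-1,1]$ be $(\chi_u+\kappa)$-Lipschitz and equal to $\tanh$ on $[hx_u-\kappa,hx_u+\kappa]$. On $S$, define

$$\Gamma_{uv}=(\chi_u+\kappa)K_{uv},\qquad w_u=(\chi_u+\kappa)x_u .$$

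By (3) and Lemma 3,

$$(\Gamma w)_u=\big(\lambda\Phi'(h)+\lambda\kappa+o(1)\big)w_u\le\rho_0w_u$$

for a constant $\rho_0<1$. Consequently $\|\Gamma^k\|_{\infty\to\infty}=O(\rho_0^k\log p)$.

Let $\mathcal R$ be the kernel that resamples a uniform site $u\in S$ with mean $\tau_u(L_u)$. For any function $F$,

$$\delta_v(\mathcal RF)\le\Big(1-\frac1N\Big)\delta_vF+\frac1N\sum_u\delta_uF\,\Gamma_{uv}.$$

Let $g_0$ be the mean of $g$ under a stationary law of $\mathcal R$. It follows that $\psi=N^{-1}\sum_{t\ge0}(\mathcal R^tg-g_0)$ converges, and that

$$(\delta\psi)^\top\le(\delta g)^\top\sum_{k\ge0}\Gamma^k,\qquad g-g_0=\sum_{u\in S}\big(X_u-\tau_u(L_u)\big)\partial_u\psi .$$

Under $Q$, Lemma 6 lets us replace $\tau_u$ by $\tanh$ at negligible cost. Under $P_G$, every function $F$ of $X_S$ satisfies

$$E\big[(X_u-\tanh L_u)F\big]=E\big[(1-\tanh^2L_u)\,\partial_uF\big].$$

For polynomially bounded $F$, this also holds under $Q$ up to a negligible error, because $|W_I|\le2/\Delta$ is a negligible event. Take $F=(f-E_Qf)\partial_u\psi$, note that $\partial_u\psi$ does not depend on $X_u$, and sum over $u$. Up to a negligible error,

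$$|\operatorname{Cov}_Q(f,g)|\le\sum_{k\ge0}(\delta g)^\top\Gamma^k\,\delta f .\tag{10}$$

*Summing the series.* By Lemma 3, $\sum_{v\in S}K_{uv}K_{vu'}$ is at most $\eta\theta$ for $u\ne u'$, and is $\tilde O(\theta)$ for $u=u'$. With (9), this bounds the term $k=0$ by $\eta\theta$. It also shows that $(\Gamma\delta f)_u$ is at most $\eta\theta$ for $u\ne i$, and is $\tilde O(\theta)$ for $u=i$.

Since $\delta_ig=0$ and $\|\delta g\|_1=\tilde O(1)$, the term $k=1$ is at most $\eta\theta$. Since $\Gamma$ has entries $O(\theta)$ and row sums $\tilde O(1)$, we get $\|\Gamma^2\delta f\|_\infty\le\eta\theta$. The remaining terms of (10) therefore sum geometrically to at most $\eta\theta$. □

## C. Lower Bounds

The prior is uniform, so maximum likelihood minimizes the error probability. Every estimator therefore fails w.h.p. if, w.h.p., some other graph in the class has strictly larger likelihood than $G$. The minimum error is nonincreasing in $n$, so we may take the largest allowed $n$.

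**Lemma 7.** *Let $\theta=O(1/\nu)$ and $n\theta^2\asymp\log p$. Fix $G$ and polynomially many graphs $G_k$, each differing from $G$ in at most four pairs. Put*

$$\xi_k=\sum_{ij\in G_k}X_iX_j-\sum_{ij\in G}X_iX_j .$$

*Let $\zeta$ be a centered Gaussian vector with common variance $\sigma^2\asymp1$, whose covariance is entrywise within $o(1)$ of that of $\xi$ under $P_G$. If $E\max_k\zeta_k\ge(1+c)\theta\sqrt n\,\sigma^2/2$, then w.h.p. some $G_k$ has larger likelihood than $G$.*

*Proof.* Let $\hat\zeta_k=n^{-1/2}\sum_{t\le n}(\xi_k^{(t)}-E\xi_k)$. The log-likelihood ratio is

$$\theta\sum_t\xi_k^{(t)}-n\log Ee^{\theta\xi_k}=\theta\sqrt n\Big[\hat\zeta_k-\frac{\theta\sqrt n}2\big(\sigma^2+o(1)\big)\Big].$$

As in [20], use the smooth maximum $F(z)=b^{-1}\log\sum_ke^{bz_k}$. It is within $O(b^{-1}\log p)$ of $\max_k z_k$. Its second and third partial derivatives have absolute sums at most $2b$ and $6b^2$. Replacing the summands by Gaussians one at a time gives

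$$\big|E\max_k\hat\zeta_k-E\max_k\zeta_k\big|\le O(b^{-1}\log p)+o(b)+\tilde O(b^2/\sqrt n).$$

This is $o(\sqrt{\log p})$ if $b/\sqrt{\log p}\to\infty$ slowly enough. By bounded differences, $\max_k\hat\zeta_k$ has variance $O(1)$, which finishes the proof. □

**Proof of Theorem 1(a).** Even products of $X$ and $Y$ coincide. So for $|I|\in\{2,4\}$, Proposition 1 gives

$$E\prod_{i\in I}X_i=\prod_{i\in I}m_i+o(1).\tag{11}$$

This also holds at $\lambda=1$. Indeed, by Griffiths' inequalities the left side lies between $0$ and its value at any $\lambda'>1$, and $h(\lambda')\to0$ as $\lambda'\downarrow1$.

Let $V_k$ be the set of vertices of degree $k$, and put $T_k=\{i:1-k/\log p<x_i\le1-(k-1)/\log p\}$. Choose $(U,U')$ from the table according to the largest term of $\Psi$. The edge counts follow from (2), and the degree bound in the last row from Lemma 2(a).

| $(U,U')$ | $s=e(U,U')$ | Limit $\chi$ of $\chi_i\chi_j$ on $U\times U'$ | Degree bounds on the two sides |
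|---|---|---|---|
| $(V_1,V_2)$ | $p^{1+o(1)}$ | $1$ | $1,\ 2$ |
| $(T_1,V_1)$ | $p^{2/\beta+o(1)}$ | $\cosh^{-2}h$ | $\Delta,\ 1$ |
| $(T_1,T_2)$ | $p^{4/\beta-1+o(1)}$ | $\cosh^{-4}h$ | $O(\nu),\ O(\nu)$ |

The last column refers to the bipartite graph between $U$ and $U'$. In each row both bounds are at most $s^{1/2+o(1)}$, and their product is $o(s)$. Two random edges of this bipartite graph therefore meet with probability at most $s^{-1/2+o(1)}$, and are joined by a third with probability $o(1)$.

Consider all switchings of edges $ab,cd$ with $a,c\in U$ and $b,d\in U'$. For these, $\xi=-(X_a-X_c)(X_b-X_d)$. By (11), their covariances are within $o(1)$ of those for independent spins with one common mean on $U$ and another on $U'$. These means cancel in $\xi$. So in Lemma 7 we may take

$$\zeta=\sqrt\chi\,(Z_{ad}+Z_{cb}-Z_{ab}-Z_{cd}),\qquad\sigma^2=4\chi,$$

where the $Z_{ij}$ are independent standard Gaussians.

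Fix a small $\kappa>0$, and select the $k=\lfloor s^{1/2-\kappa}\rfloor$ edges with smallest $Z_e$. W.h.p. they all have $Z_e\le-\sqrt{\log s}$, since each edge has this property independently with probability $s^{-1/2+o(1)}$.

The selected set is uniformly random, so w.h.p. only $o(k)$ of its pairs meet. Discarding those edges leaves a matching, which w.h.p. admits at least $k^2/4$ switchings. Their sums $Z_{ad}+Z_{cb}$ are independent of each other and of the selection. W.h.p. the largest is at least $(2-o(1))\sqrt{(1-2\kappa)\log s}$.

The negative part of $\max\zeta$ has bounded expectation. Letting $\kappa\downarrow0$, we obtain

$$E\max\zeta\ge(4-o(1))\sqrt{\chi\log s}.$$

For $n=\lfloor(1-\epsilon)n^*\rfloor$, we have $\theta\sqrt n\,\sigma^2/2=(4+o(1))\sqrt{(1-\epsilon)\chi\log s}$. Lemma 7 applies. □

**Proof of Theorem 1(b).** Let $T=S_{1/2}$. By Lemma 2, $G[T]$ has maximum degree at most $C\nu$ for a constant $C$. For $U\subseteq T$ with $|U|\le|T|/2$, the same lemma gives

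$$e(U,T\setminus U)=e(U,T)-e(U,U)\ge c\nu|U| .$$

Percolate $G[T]$ with parameter $\tanh\theta$. A vertex lies in at most $(eC\nu)^{k-1}$ subtrees with $k$ vertices. Also $\tanh\theta\le\theta$ and $1-\tanh\theta\le e^{-\theta}$. Since $\theta\nu\to\infty$, its cluster has size at most $|T|/2$ with probability at most

$$\sum_{k\ge1}(eC\nu\theta)^{k-1}e^{-c\nu\theta k}\le2e^{-c\nu\theta}.$$

Two larger clusters must coincide. Hence any two spins of $T$ disagree with probability at most $2e^{-c\nu\theta}$.

By the last row of the table, w.h.p. $G$ has at least $\sqrt p$ switchings $G'$ within $T$. For each, $|\xi|\le4$, and $\xi=0$ unless $X_a\ne X_c$. Therefore

$$\mathrm{KL}(P_G^n\|P_{G'}^n)\le nE\big[e^{\theta\xi}-1-\theta\xi\big]\le16n\theta^2e^{4\theta-c\nu\theta}=o(\log p).$$

Call $G$ *good* if it has these properties and $P_G^n(\phi=G)\ge\epsilon$. For good $G$ and each such $G'$, data processing gives

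$$P_{G'}^n(\phi=G)\ge\exp\big(-(\mathrm{KL}+\log2)/\epsilon\big)=p^{-o(1)}.$$

The sum of $P_{G'}^n(\phi=G)$ over all pairs $(G,G')$ is at most the number of graphs in the class. So the fraction of good graphs is at most $p^{-1/2+o(1)}$. The success probability is thus at most $\epsilon+o(1)$, for every $\epsilon>0$. □

**Proof of Theorem 2.** We have $\cosh^2h_*=\beta/2$ and $(4/\beta-1)\beta^2/4<1$. So $\Psi(h)=1$ for $h\le h_*$, and $\Psi/\lambda^2$ strictly decreases on $(0,\lambda_*]$. For $\lambda\ge\lambda_*$,

$$\frac{\Psi(h)}{\lambda^2}\ge\frac2\beta\Big(\frac{\Phi(h)\cosh h}{h}\Big)^2,$$

with equality at $\lambda_*$. The right side strictly increases with $h$, because for $0<x\le1$,

$$\frac{d}{dh}\log\frac{\tanh(hx)\cosh h}{h}=\frac{2x}{\sinh2hx}+\tanh h-\frac1h\ge\coth h-\frac1h>0 .$$

This proves the first claim. For the second, every subsequence has a further subsequence along which $\theta\nu$ converges in $[0,\infty]$. Theorem 1 applies along it. □

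**Proof of Theorem 3.** Revealing $D$ can only help, and given $D$ the graph is uniform. This proves the first claim.

For the second, condition on $D$. Delete an edge $ab$ between vertices of degree two, and add a non-edge $cd$ between vertices of degree one. The result is again an $(\alpha,\beta)$-graph. There are $\Theta(p^2)$ choices of $cd$. By (2), applied to two halves of $V_2$, there are w.h.p. $\Theta(p)$ choices of $ab$.

By (11), we may use Lemma 7 with $\zeta=Z_{cd}-Z_{ab}$ and $\sigma^2=2$. Here $E\max\zeta=(2+\sqrt2+o(1))\sqrt{\log p}$, which exceeds $(1+c)\theta\sqrt n$ for the stated $n$. □

## D. Estimators

**Proof of Theorem 4.** Fix $G$ satisfying Lemma 2 and Proposition 1, and put $\tilde Y_i=Y_i-EY_i$. By Hoeffding's inequality, w.h.p. every $\hat C_{ij}$ is within $O(n^{-1}\log p)=o(\theta)$ of the empirical mean of $\tilde Y_i\tilde Y_j$. We work on this event. By Proposition 1, these products have variances $\chi_i\chi_j+o(1)$, and products for distinct pairs have covariance $o(1)$.

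(a) An *alternating trail* of size $k$ is a sequence $a_1,b_1,\dots,a_k,b_k,a_{k+1}$ with $a_rb_r\in G$ and $b_ra_{r+1}\notin G$, in which the $2k$ pairs are distinct. Its *gain* is the change in (1) on deleting its edges and adding its non-edges.

The difference between two graphs with the same degrees decomposes into closed alternating trails. Let $k_0=\lceil6/\epsilon\rceil$. Every trail of size at least $k_0$ splits into trails with sizes in $[k_0,2k_0)$. It therefore suffices to show that the gain is negative for these trails and for closed trails of size below $k_0$.

Fix such a trail, and let $w$ be the sum of $\chi_i\chi_j$ over its $2k$ pairs. Up to $o(\theta)$, its gain is an average of $n$ bounded i.i.d. variables with mean $-\theta w/2+o(\theta)$ and variance $w+o(1)$. Since $\theta\to0$, Bernstein's inequality bounds the probability of a nonnegative gain by

$$\exp\big(-(1-o(1))\,n\theta^2w/8\big).\tag{12}$$

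Put $\sigma_i=2/\beta-1/2$ for $i\in S$, and $\sigma_i=1/2$ otherwise. Once we specify which endpoints lie in $S$, the number of oriented edges $ij$ is at most $p^{\sigma_i+\sigma_j+o(1)}$. This follows from the bounds on $M$ and $\operatorname{vol}S$, and from Lemma 2. By the definition of $n^*$, every pair satisfies

$$n\theta^2\chi_i\chi_j\ge4(1+\epsilon-o(1))(\sigma_i+\sigma_j)\log p.\tag{13}$$

Specify which positions of the trail lie in $S$; there are boundedly many choices. Let $\Lambda=\sum_{r\le k}(\sigma_{a_r}+\sigma_{b_r})$, so that $\Lambda\ge k/3$.

- There are at most $p^{\Lambda+o(1)}$ closed trails of this kind. The sum of $\sigma_i+\sigma_j$ over their pairs is $2\Lambda$. By (12) and (13), each has nonnegative gain with probability at most $p^{-(1+\epsilon)\Lambda+o(1)}$.
- There are at most $p^{\Lambda+1+o(1)}$ general trails of this kind. The sum is at least $2\Lambda-1/2$, so each has probability at most $p^{-(1+\epsilon)(\Lambda-1/4)+o(1)}$. For $k\ge k_0$ we have $\epsilon\Lambda\ge2$, and the total is at most $p^{-1/2+o(1)}$.

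Both union bounds tend to zero, so w.h.p. $G$ is the unique maximizer of (1).

(b) Here $\chi_i=1$ for all $i$. The threshold is at distance $(2+o(1))\theta/(2+\sqrt2)$ from the mean for a non-edge, and $(\sqrt2+o(1))\theta/(2+\sqrt2)$ from the mean for an edge. Bernstein's inequality bounds the two error probabilities by $p^{-2(1+\epsilon)+o(1)}$ and $p^{-(1+\epsilon)+o(1)}$. There are at most $p^2$ non-edges and $O(p)$ edges, so a union bound completes the proof. □
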